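# Low-Rank Sensitivities: High-Precision Inference in Bayesian Belief Networks along a Given Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that approximately low-rank sensitivities make inference tractable in belief networks of any treewidth. Suppose that the nodes are placed on a given tree of degree at most three, and that across each tree edge the joint distribution of all the nodes is within $\ell_1$ distance $\epsilon$ of a matrix of rank $r$. We give a randomized algorithm that compiles the network from its conditional probabilities and then computes the probability of any evidence to additive error $\eta$. Its running time is polynomial in the input size $N$, in $r$, and in $\log(1/\eta)$, provided that $\epsilon\le\eta/\mathrm{poly}(N,r,\log(1/\eta))$. The algorithm checks its own accuracy: on every network, except with exponentially small probability, it either gives up or meets the error bound for all evidence at once. For each fixed $0<\gamma<1$, error $\epsilon^{1-\gamma}$ is attainable in time polynomial in $N$, $r$ and $\log(1/\epsilon)$, whereas error $\epsilon^{1+\gamma}$ is #P-hard. No such theorem holds for undirected networks unless NP = RP.

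## 1 INTRODUCTION

A belief network specifies a joint distribution by giving the conditional probability of each node given its parents. The basic task of inference is to compute the probability of evidence, since a posterior probability is a ratio of two such numbers. Both exact and approximate posterior inference are NP-hard [Cooper, 1990; Dagum and Luby, 1993].

Two general methods come with guarantees. Junction tree propagation [Lauritzen and Spiegelhalter, 1988] is exact, but takes time exponential in the treewidth. Forward sampling [Henrion, 1988] works on any graph, but takes time polynomial in $1/\eta$ to reach additive error $\eta$. For a useful posterior, $\eta$ must be smaller than the probability of the evidence, which is typically exponentially small in the number of observations.

Kozlov and Singh [1995] proposed that the work should depend on the *rank* of the dependence between parts of the network. They converted a network to a tree of compound nodes and stored a low-rank factorization of a *sensitivity* matrix on each edge. They also suggested that lowering these ranks should trade accuracy for time. Two problems remained. Their factors are as long as the exponentially large state spaces of the compound nodes, and they obtained them by first running the junction tree algorithm. Also, they gave no error bound for lowering the ranks.

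We solve both problems when a tree over the individual nodes is given. If accurate low-rank approximations merely *exist* across its edges, then inference takes time polynomial in the rank and in $\log(1/\eta)$. The approximations need not be known, nonnegative, well conditioned, or consistent from one edge to the next. The tree need not respect the arcs of the network.

The difficulty is the accumulation of error. With exact ranks, one can multiply in the conditional probabilities one at a time and recompress, as in the simulation of slightly entangled quantum circuits [Vidal, 2003; Shi et al., 2006]. With approximate ranks, a computed tensor that has error $e$ is only known to be within $e+\epsilon$ of low rank. The next truncation can then multiply the error bound, which grows exponentially.

Earlier tensor methods do not give our guarantee. Truncation schemes for graphical models [Novikov et al., 2014] bound the error in terms of the truncations actually made. Cross interpolation [Oseledets and Tyrtyshnikov, 2010] has error bounds in terms of the true tensor, but these assume suitable pivots and contain a condition number raised to the power $\lceil\log_2 n\rceil$, where $n$ is the number of variables [Savostyanov, 2014; Qin et al., 2022]. Learning a low-rank sequence distribution from conditional samples takes time polynomial in $1/\eta$ [Liu and Moitra, 2024].

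Section 2 fixes notation. Section 3 defines the rank of a network, states the main theorem, and prepares the tools. Section 4 gives the algorithms for compilation and queries, and Section 5 proves them correct. Section 6 contains examples, including two that show the limits of the theorem.

## 2 NOTATIONS

The nodes $X_1,\dots,X_n$ are numbered in topological order, and $p$ is their joint distribution. All input probabilities are rational.

A conditional probability may be given as a table or in *causal independence* form [Zhang and Poole, 1996]. In the latter form, $X_i$ has a finite commutative monoid $W_i$, given by its addition table. Each parent independently draws an element of $W_i$ from a distribution that depends on its own value. Then $X_i$ is drawn from a distribution that depends on the sum. A noisy-OR node with any number of parents is an example. A table is also a special case, with $W_i$ a cyclic group that encodes the parent configuration in mixed radix.

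A *layout* is a tree $T$ with at least two vertices and degree at most three, together with a placement of the nodes on distinct vertices. We call the vertices *sites*; some may be empty. We write $N$ for the bit length of the network and layout. It bounds the number of sites, the number of values of any node, and each $|W_i|$.

A *query* is a product $g(x)=\prod_i g_i(x_i)$, where the $g_i$ take rational values in $[-1,1]$. Its answer is $\langle p,g\rangle=\sum_x p(x)g(x)$. Indicator functions give the probability of evidence. We write $g_v$ for the factor at site $v$, which is $1$ at an empty site.

Functions on finite sets are treated as vectors, and $\delta_x$ is the unit vector at $x$. An unmarked norm $\|\cdot\|$ is the sum of the absolute values of the entries. Lists may have repeated elements, and sums over lists count the repetitions.

## 3 THE RANK OF A NETWORK

### 3.1 DEFINITION AND MAIN THEOREM

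An edge of $T$ splits the nodes into two sets. It turns $p$ into a matrix whose rows and columns are indexed by the configurations of the two sets. The *$\epsilon$-rank* $\operatorname{rk}_\epsilon$ is the least $r$ such that, for every edge, this matrix is within $\epsilon$ in the norm $\|\cdot\|$ of a real matrix of rank at most $r$.

After configurations of probability zero are discarded, the sensitivity matrix of one side with respect to the other has rank one less than the joint matrix [Kozlov and Singh, 1995]. Thus $\operatorname{rk}_0-1$ is the largest sensitivity rank in the layout.

**Theorem 1** *There are an absolute constant $c$ and a randomized algorithm with the following properties. The input is a network with a layout, an integer $r\ge1$, and an accuracy $\eta=2^{-j}$ with $j\ge1$. Put $L=N+r+j$. In time $L^{O(1)}$ the algorithm either gives up or returns a compiled network. From the compiled network, an estimate for any query is computed deterministically in time polynomial in $L$ and the length of the query.*

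*(a) For every input, the following holds with probability at least $1-2^{-L}$. If a compiled network is returned, then it answers every query with error at most $\eta$, and $\operatorname{rk}_\eta\le L^c$.*

*(b) If $\operatorname{rk}_\epsilon\le r$ for $\epsilon=\eta/L^c$, then the algorithm gives up with probability at most $1/8$.*

Part (a) makes no assumption on the rank, so one can safely double $r$ until compilation succeeds. For evidence $e$ with $p(e)\ge2\eta$, a ratio of two estimates gives a posterior probability with error at most $4\eta/p(e)$.

**Corollary 1** *Given a network, a layout and $r$, each of the following can be done with success probability at least $3/4$.*

*(i) If $\operatorname{rk}_0\le r$, compute the probability of given evidence exactly, in time polynomial in $N$ and $r$.*

*(ii) Fix $0<\gamma<1$. Given $0<\epsilon<1$ with $\operatorname{rk}_\epsilon\le r$, answer a given query with error at most $\epsilon^{1-\gamma}$, in time polynomial in $N$, $r$, $\log(1/\epsilon)$ and the length of the query.*

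**Proof:** The product of the denominators of the input probabilities is at most $2^N$, and it is a denominator for the probability of any evidence. For (i), take $\eta=2^{-N-2}$ and round.

For (ii), choose a power of two $\eta\in(\epsilon^{1-\gamma}/2,\epsilon^{1-\gamma}]$. If $\epsilon\le\eta/L^c$, apply Theorem 1. Otherwise $1/\epsilon\le(2L^c)^{1/\gamma}$, and $O(\epsilon^{-2})$ forward samples take polynomial time. □

### 3.2 GENERATING THE NETWORK BY A WALK

We generate $p$ by local operations along a fixed walk $v_0,v_1,\dots,v_S$ in $T$. At time $0$ every site has a single state.

For $i=1,\dots,n$, the walker makes a depth-first tour of $T$, carrying a register with initial value $0\in W_i$. On its first arrival at each parent of $X_i$, it adds that parent's random contribution to the register. After the tour it walks to the site of $X_i$, stepping out and back if it is already there. It then draws $X_i$, stores the value at the site, and discards the register.

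Let $S_0$ be the time at which $X_n$ is drawn. The walker finishes with a *last tour*, a depth-first tour from $v_{S_0}$ back to itself that changes nothing. In all, $S\le5N^2$.

The register counts as part of the site where the walker stands. Every site therefore has at most $N^2$ states at any time. Step $t$ applies a stochastic matrix $\mathbf M_t$ to the two sites $v_{t-1},v_t$, possibly changing their state sets. Let $p_\tau$ be the distribution of all sites at time $\tau$. Then $p_\tau=p$ for $\tau\ge S_0$.

**Lemma 1** *Each entry of $p_\tau$ is computable in polynomial time. If $\operatorname{rk}_\epsilon\le r$, then across every edge $p_\tau$ is within $\epsilon$ of a matrix of rank at most $rN$.*

**Proof:** Let $p_{<i}$ be the marginal of the first $i-1$ nodes, which is the product of their conditional probabilities. Either $p_\tau$ is such a marginal, or
$$p_\tau(x,w)=p_{<i}(x)\,k(w\mid x),$$
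where $k$ is the distribution of the register. Both $k$ and the conditional probabilities are computed by successive convolutions in a monoid of size at most $N$.

Fix an edge. Summing out nodes increases neither rank nor $\ell_1$ distance, so $p_{<i}$ is within $\epsilon$ of a matrix $\tilde p$ of rank at most $r$. Condition on the sum of the contributions from the side that does not hold the register. This writes $k$ as a sum of at most $N$ products of a function of one side and a function of the other. Hence $\tilde p(x)k(w\mid x)$ has rank at most $rN$. It is within $\epsilon$ of $p_\tau$, because $\sum_wk(w\mid x)=1$. □

### 3.3 BRANCHES

Step $t$ creates *branch $t$*. Its site set $V_t$ is the component that the walker leaves behind when it crosses the edge $v_{t-1}v_t$. Let $\mathcal X_t$ be the set of configurations of $V_t$ at time $t$, and let $U_t$ be the state set of $v_{t-1}$ at that time.

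At time $\tau$, consider a neighbor $w$ of $v_\tau$. If the walker has ever stepped from $w$ to $v_\tau$, the branch created by the last such step is *active*. Its sites have not been touched since that step. If there has been no such step, the component containing $w$ is unvisited. Its sites have one state each, and we omit them from the notation. The set $\mathcal A_\tau$ of active branches has at most three members.

The *children* of $t$ are the members of $\mathcal A_{t-1}$ whose sites lie in $V_t$. There are at most two. If they are $b,b'$, then
$$\mathcal X_t=\mathcal X_b\times\mathcal X_{b'}\times U_t .$$
We write all formulas for two children; the factor belonging to a missing child is omitted. In Sections 3.3–5 the words parent, ancestor and descendant refer to branches.

If $\mathcal A_{t-1}$ contains a branch $s$ on the side of $v_t$, then
$$\mathcal A_{t-1}=\operatorname{ch}(t)\cup\{s\},\qquad \mathcal A_t=\{t\}\cup\operatorname{ch}(s),\tag{1}$$
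because the walker has stayed outside $V_s$ since step $s$. Otherwise $\mathcal A_{t-1}=\operatorname{ch}(t)$ and $\mathcal A_t=\{t\}$.

A branch can have several parents. However, siblings have disjoint site sets, so there is only one path from a branch to any given ancestor.

Let $F^*$ be the set of steps of the last tour that move toward $v_S$. It is closed under taking children and contains $\mathcal A_S$.

### 3.4 SAMPLING A SUM OF SEMINORMS

The next lemma is a standard form of importance sampling [Langberg and Schulman, 2010]. Sharper bounds appear in [Jambulapati et al., 2023].

**Lemma 2** *Let $f=\sum_if_i$ be a finite sum of seminorms on $\mathbb R^k$, and define the scores $\kappa_i=\sup\{f_i(z):f(z)\le1\}$. Then $\sum_i\kappa_i\le k$.*

*Draw $m$ independent indices from a distribution with $\pi_i\ge\kappa_i/A$, and let $\hat f$ be the sum of $f_i/(m\pi_i)$ over the draws. For $0<\beta<1$, the inequality $|\hat f-f|\le\beta f$ holds everywhere, except with probability at most*
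$$2(17/\beta)^k\exp\left(-\beta^2m/(48A)\right).$$

**Proof:** Pass to the quotient by the kernel of $f$. By Auerbach's lemma there is a basis $e_j$ with $f(e_j)=1$ whose coordinates satisfy $|z_j|\le f(z)$. Thus $\kappa_i\le\sum_jf_i(e_j)$, and summing over $i$ gives the first claim.

For fixed $z$ with $f(z)=1$, the value $\hat f(z)$ is an average of independent variables in $[0,A]$ with mean $1$. By the Chernoff bound it differs from $1$ by more than $\beta/4$ with probability at most $2\exp(-\beta^2m/(48A))$. Take a union bound over a $\beta/8$-net of the unit sphere of $f$ with at most $(17/\beta)^k$ points. On success, the maximum $M$ of $\hat f$ on the sphere satisfies $M\le1+\beta/4+M\beta/8$, so $M\le2$. The error on the whole sphere is then at most $\beta/4+2\beta/8$. □

## 4 PROBABILISTIC INFERENCE

We assume that $L$ exceeds a sufficiently large absolute constant. Increasing $L$ to that constant only changes $c$. Set
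$$K=L^{10},\quad m=L^{80},\quad\beta=L^{-7},\quad\Lambda=L^{202},\quad\lambda=\eta L^{-610}.$$
These exponents are chosen for easy checking. We have $S+1\le L^3$, and every site has at most $L^2$ states.

### 4.1 COMPILATION

A *row* of branch $t$ is a weighted configuration $w\delta_a$, with $w>0$ and $a\in\mathcal X_t$. A *column* is a linear functional on $\mathbb R^{\mathcal X_t}$ of the form
$$\varphi(d)=\langle p_\tau,\ d\otimes w'\delta_{a'}\rangle .$$
Here $V_t$ is untouched from time $t$ to time $\tau$, $a'$ is a configuration of the other sites, and $w'>0$. By Lemma 1, a column can be evaluated exactly on a row.

For each branch the algorithm keeps a list $R_t$ of rows and a list $C_t$ of columns, each of length at most $K$. For a coefficient vector $y$ we write $R_ty=\sum_{\rho\in R_t}y_\rho\rho$. Define the linear map $Y_t$ by ridge regression:
$$Y_td=\arg\min_y\ \sum_{\varphi\in C_t}\varphi(d-R_ty)^2+\lambda^2\|y\|_2^2 .\tag{2}$$
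When $R_t$ is empty, $R_tY_td=0$. The algorithm works in rounds, each of which samples and then tests.

**Sampling.** For $t=1,\dots,S$ we draw a fresh list $P_t$ of $m$ rows, called *particles*. First form the list of *candidates*
$$G_t=(\sigma\otimes\sigma'\otimes\delta_x:\ \sigma\in P_b,\ \sigma'\in P_{b'},\ x\in U_t).$$
Compute by linear programming the scores
$$\kappa(\rho)=\max\Big\{\langle z,Y_t\rho\rangle:\ \sum_{\rho'\in G_t}|\langle z,Y_t\rho'\rangle|\le1\Big\}.$$
Let $\pi(\rho)$ be proportional to $1+\lfloor|G_t|\kappa(\rho)\rfloor$. Make $m$ independent draws from $\pi$. A draw of $\rho$ puts $\rho/(m\pi(\rho))$ in $P_t$.

The scores sum to at most $K$ by Lemma 2. Therefore
$$\pi(\rho)\ge\frac{\kappa(\rho)}{K+1},\qquad \pi(\rho)\ge\frac1{(K+1)|G_t|},\qquad|G_t|\le L^{162}.\tag{3}$$
In particular, every candidate or particle of branch $t$ has weight at most $L^{93|V_t|}$.

**Testing.** Let $J_t$ be the list of columns
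$$d\mapsto\Big\langle p_\tau,\ d\otimes\delta_x\otimes\bigotimes_{s\in\mathcal A_\tau\setminus\{t\}}\rho_s\Big\rangle .$$
Here $\tau$ ranges over the times at which $t$ is active, $x$ over the states of $v_\tau$, and $\rho_s$ over $R_s$. Thus $|J_t|\le L^{25}$.

For a branch $b$, the list $J_b^+$ consists of $J_b$ and the columns $d\mapsto\varphi(d\otimes\sigma'\otimes\delta_x)$. Here $t$ ranges over the parents of $b$, $\varphi\in J_t$, $x\in U_t$, and $\sigma'\in R_{b'}\cup P_{b'}$, where $b'$ is the other child of $t$.

For every $t$, every $\rho\in G_t\cup P_t$ and every $\varphi\in J_t^+$, we test
$$\|Y_t\rho\|_2\le1,\tag{4}$$
$$|\varphi(\rho-R_tY_t\rho)|\le\lambda .\tag{5}$$

```
compile() {
   make every R_t and C_t empty;
   repeat K times {
      for t = 1, ..., S   form G_t and draw P_t;
      if all tests (4) and (5) hold
         return the lists and the particles;
      choose one failed test, say for branch t;
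      append its row to R_t;
      if it is a test (5), append its column to C_t;
   }
   give up;
}
```

Figure 1: Algorithm for Compilation

Figure 1 gives the whole procedure. All lists have polynomial length, and all weights are rationals of polynomial bit length. Every other number comes from these and exact entries of the $p_\tau$ by linear algebra or linear programming. The running time is therefore $L^{O(1)}$.

### 4.2 ANSWERING A QUERY

A query is answered by passing messages toward $v_S$, as in Figure 2. The message of $t\in F^*$ is a function $\theta_t$ on $P_t$ that satisfies
$$\sum_{\sigma\in P_t}\theta_t(\sigma)Y_t\sigma=\sum_{\sigma,\sigma',x}\theta_b(\sigma)\theta_{b'}(\sigma')g_{v_{t-1}}(x)\,Y_t(\sigma\otimes\sigma'\otimes\delta_x).\tag{6}$$
Call the common value $z_t$. The estimate is
$$\Big\langle p,\ g_{v_S}\otimes\bigotimes_{t\in\mathcal A_S}R_tz_t\Big\rangle,\tag{7}$$
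which involves polynomially many entries of $p$.

```
query(g) {
   for each t in F*, in increasing order {
      find a solution of (6) that minimizes max |theta_t|;
      if there is no solution, return 0;
   }
   return (7);
}
```

Figure 2: Algorithm for a Query

We use basic solutions of these linear programs, each written with a common denominator. The bit length of a message entry then exceeds the sum of the bit lengths for the children by at most a fixed polynomial. So queries take polynomial time.

## 5 PROOF OF THE MAIN THEOREM

Section 5.1 proves part (b), and is the only place where low rank is assumed. The rest proves part (a).

The tests inspect polynomially many configurations, while part (a) concerns all of them. To bridge this gap we attach a coefficient vector to every configuration of a branch, nearly consistently from children to parents. The least cost of extending one such vector to all ancestors turns out to be a norm. The particles preserve all norms of this kind. We can therefore replace particles by candidates, one branch at a time, and lose only a constant factor in total.

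### 5.1 TERMINATION

Let $\mu_{t,k}$ be the sum of the particles of branch $t$ in round $k$, or zero if that round is not executed.

**Lemma 3** *If the branches $t_1,\dots,t_h$ have disjoint site sets, then for any rounds $k_i$ and configurations $a_i\in\mathcal X_{t_i}$,*
$$\mathbb E\prod_i\mu_{t_i,k_i}(a_i)\le1 .$$

**Proof:** Use induction on $\sum_i|V_{t_i}|$, starting from the empty product. Take the pair $(t,k)$ that is sampled last, and condition on everything before it. The other factors are then fixed. If round $k$ is executed, the conditional mean of $\mu_{t,k}$ is $\sum_{\rho\in G_t}\rho$. Its value at $(a,a',x)$ is $\mu_{b,k}(a)\mu_{b',k}(a')$. If the round is not executed, the mean is zero. So replacing $t$ by its children does not decrease the expectation, and the induction hypothesis applies. □

**Lemma 4** *If $\operatorname{rk}_\epsilon\le r$ for some $\epsilon\le\eta L^{-729}$, the algorithm gives up with probability at most $1/8$.*

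**Proof:** Let $H_t$ be the matrix with entries $\varphi(\rho)/\lambda$, for $\rho\in R_t$ and $\varphi\in C_t$. Put
$$\Delta_t=\det(I+H_t^TH_t)=\det(I+H_tH_t^T).$$
Initially $\Delta_t=1$.

*Each failed round at least doubles some $\Delta_t$.* Let $\rho$ be the appended row, $y=Y_t\rho$, and $o=(\varphi(\rho)/\lambda)_{\varphi\in C_t}$. By (2),
$$\alpha:=o^T(I+H_t^TH_t)^{-1}o=\|y\|_2^2+\|o-H_t^Ty\|_2^2 .$$
Appending $\rho$ gives a matrix $H'$ and multiplies $\Delta_t$ by $1+\alpha$. If (4) failed, this factor exceeds $2$.

If (5) failed, we also append a column $z$ to $H'$. Put $w=(-y,1)$. Then $w^T(I+H'H'^T)w=1+\alpha$, and $|\langle z,w\rangle|>1$ by the failed test. By Cauchy–Schwarz, the further factor is
$$1+z^T(I+H'H'^T)^{-1}z\ \ge\ 1+\frac1{1+\alpha}.$$
The product of the two factors is at least $2$.

*The determinants stay small.* For each time $\tau$ and each edge, fix the approximation of Lemma 1 and call its error $E$. Let $f$ be $p_\tau$ or one of the functions $|E|$. Consider the sums
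$$\sum_xf(x)\prod_i\mu_{t_i,k_i}(x_{V_{t_i}})$$
with at most eight factors, where the sets $V_{t_i}$ are disjoint and untouched from time $t_i$ to time $\tau$. There are at most $L^3\cdot L\cdot(SK+1)^8\le L^{108}$ such sums. By Lemma 3 and Markov's inequality, with probability at least $1-1/L$ each is at most $B\|f\|$, where $B=L^{109}$. Assume this event.

An entry $\varphi(\rho)$ evaluates some $p_\tau$ on a product of at most four rows and some unit vectors. Each row contains at most two particles. Hence $\varphi(\rho)\le B$, and replacing $p_\tau$ by its approximation changes the entry by at most $B\epsilon$.

Make this replacement throughout $H_t$, using the edge of step $t$. The columns that share a time $\tau$ then have rank at most $rN$. So $H_t$ is a matrix of rank at most $L^5$ plus a matrix of Frobenius norm at most $KB\epsilon/\lambda\le1$. Consequently the squares of its singular values beyond the first $L^5$ sum to at most $1$. Every singular value is at most $KB/\lambda$, so
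$$\ln\Delta_t\le L^5\ln\big(1+(KB/\lambda)^2\big)+1\le5L^6 .$$
Thus $\sum_t\ln\Delta_t\le5L^9<K\ln2$, and $K$ rounds cannot all fail. □

### 5.2 THE NORMS PRESERVED BY THE PARTICLES

Fix the lists at the start of a round. Define a seminorm on $\mathbb R^{\mathcal X_t}$ by
$$|d|_t=\sum_{\varphi\in J_t}|\varphi(d)| .$$
If $t\in\mathcal A_\tau$, expanding in rows shows that for any coefficient vectors $y_s$,
$$\sum_x\Big|\Big\langle p_\tau,\ d\otimes\delta_x\otimes\bigotimes_{s\in\mathcal A_\tau\setminus\{t\}}R_sy_s\Big\rangle\Big|\le|d|_t\prod_s\|y_s\| .\tag{8}$$
For coefficient vectors $z,y,y'$ of a branch $t$ and its children, define the *defect*
$$d_t(z;y,y',x)=R_tz-R_by\otimes R_{b'}y'\otimes\delta_x .$$

We define families $\Psi_t$ by downward induction on $t$. A member of $\Psi_t$ is any function
$$\psi(y)=\|y\|+\sum_{s\text{ parent of }t}\ \sum_{y'\in Z_s}h_s(y,y'),\tag{9}$$
$$h_s(y,y')=\sum_{x\in U_s}\min_z\Big(\lambda^{-1}|d_s(z;y,y',x)|_s+\psi_s(z)\Big).$$
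Here $\psi_s\in\Psi_s$, and $Z_s$ is any finite list of coefficient vectors for the other child of $s$ with $\sum_{y'\in Z_s}\|y'\|\le\Lambda$. If $s$ has no other child, the sum over $Z_s$ is a single term without $y'$.

The expression being minimized is a seminorm in $(z,y)$ for fixed $y'$, and in $(z,y')$ for fixed $y$. Hence $h_s$ is a seminorm in each argument, and $\psi$ is a norm. The minima are attained because $\psi_s$ is a norm.

The lists $Z_s$ may be exponentially long. Nevertheless, $\Psi_t$ has a small net.

**Lemma 5** *Let $a_t$ be the number of proper ancestors of $t$. There is a set $\Psi_t^*$ of at most $\exp(a_tL^{47})$ norms, fixed before the round, such that every member of $\Psi_t$ is within a factor $e^{4a_t\beta}$ of one of them.*

**Proof:** Use downward induction. If $t$ has no parent, $\Psi_t$ has one member. Otherwise, uniqueness of paths gives $a_t=\sum_s(1+a_s)$, summed over the parents. We modify (9) in three steps.

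First, replace each $\psi_s$ by its approximation in $\Psi_s^*$. This changes $\psi$ by a factor of at most $e^{4(a_t-1)\beta}$. We continue to write $h_s$ for the resulting functions.

Second, for each $s$ apply Lemma 2 to the seminorms
$$(y,\xi)\mapsto h_s(y,y')+|\xi|\,\|y'\|,\qquad y'\in Z_s,$$
on a space of dimension at most $K+1$. Use $L^{35}$ draws proportional to the scores. The failure probability is less than one, so a successful outcome exists. By homogeneity in $y'$, it is described by a list of $L^{35}$ rescaled vectors, which replaces $Z_s$. Setting $\xi=0$ shows that the sum of the $h_s$ changes by a factor $1\pm\beta$. Setting $y=0$ shows that the new list has total norm at most $2\Lambda$.

Third, we round. Taking $z=0$ in the definition of $h_s$, and using the bound on row weights, gives
$$h_s(y,y')\le\lambda^{-1}L^{27}L^{93L}\|y\|\|y'\|\le\Gamma\|y\|\|y'\|,\qquad\Gamma=L^{100L}.$$
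Round every coordinate in the new lists to a multiple of $\zeta=\beta/(SL^{35}K\Gamma)$. Since $h_s$ is a seminorm in $y'$, the value of (9) changes by at most $\beta\|y\|$. This is again a factor $1\pm\beta$.

The last two steps together cost a factor of at most $e^{4\beta}$. For each parent there are at most $(4\Lambda/\zeta+3)^{L^{35}K}\le\exp(L^{47})$ rounded lists, and at most $\exp(a_sL^{47})$ choices from $\Psi_s^*$. Multiplying over the parents gives the count. □

Call a round *representative* if the following hold for every $t$:
$$\sum_{\rho\in G_t}|\langle z,Y_t\rho\rangle|\le(1-\beta)^{-1}\sum_{\sigma\in P_t}|\langle z,Y_t\sigma\rangle|\quad\text{for all }z,\tag{10}$$
$$\sum_{\rho\in G_t}\psi(Y_t\rho)\le e^{8S\beta}\sum_{\sigma\in P_t}\psi(Y_t\sigma)\quad\text{for all }\psi\in\Psi_t.\tag{11}$$

**Lemma 6** *With probability at least $1-2^{-L}$, every executed round is representative.*

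**Proof:** Condition on everything before $P_t$ is drawn. Note that $\beta^2m/(48(K+1))\ge L^{55}$. By (3) and Lemma 2, inequality (10) fails with probability at most $2(17/\beta)^Ke^{-L^{55}}$.

Fix $\psi^*\in\Psi_t^*$. For each candidate $\rho$, the Hahn–Banach theorem gives a vector $z$ with $\langle z,Y_t\rho\rangle=\psi^*(Y_t\rho)$ and $|\langle z,\cdot\rangle|\le\psi^*$. Hence
$$\psi^*(Y_t\rho)\le\kappa(\rho)\sum_{\rho'\in G_t}\psi^*(Y_t\rho').$$
By Lemma 2 in dimension one, the particles preserve the last sum within a factor $1\pm\beta$, except with probability $(34/\beta)e^{-L^{55}}$.

Take a union bound over the at most $e^{L^{50}}$ members of $\Psi^*_t$, and over all branches and rounds. Lemma 5 then gives (11) with the factor $e^{(8a_t+2)\beta}\le e^{8S\beta}$. □

### 5.3 FROM PARTICLES TO ALL CONFIGURATIONS

From now on, fix a representative round in which all tests pass.

Write $\hat\rho=R_tY_t\rho$ for a row of branch $t$. For a candidate $\rho=\sigma\otimes\sigma'\otimes\delta_x$,
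$$d_t(Y_t\rho;Y_b\sigma,Y_{b'}\sigma',x)=(\hat\rho-\rho)+(\sigma-\hat\sigma)\otimes\sigma'\otimes\delta_x+\hat\sigma\otimes(\sigma'-\hat\sigma')\otimes\delta_x .$$
Apply a column $\varphi\in J_t$. The first two terms have absolute value at most $\lambda$, by test (5) for $t$ and for $b$. Expanding $\hat\sigma$ in $R_b$ and using (5) for $b'$ bounds the third by $\|Y_b\sigma\|\lambda$, which is at most $K\lambda$ by (4). Summing over columns and candidates gives
$$\sum_{\rho\in G_t}|d_t(Y_t\rho;Y_b\sigma,Y_{b'}\sigma',x)|_t\le\lambda L^{198}.\tag{12}$$

Let $F$ be a set of branches closed under taking children. We call its members *frozen*. Define index sets by
$$\Omega_t=P_t\quad(t\in F),\qquad\Omega_t=\Omega_b\times\Omega_{b'}\times U_t\quad(t\notin F).$$
If neither $t$ nor any of its descendants is frozen, then $\Omega_t=\mathcal X_t$.

A *labelling* assigns a coefficient vector $y_t(\omega)$ to each $\omega\in\Omega_t$, subject to $y_t(\sigma)=Y_t\sigma$ for frozen $t$. For $t\notin F$, let $d_t(\omega)$ be the defect formed from the label of $\omega$ and the labels of its components. The *cost* of the labelling is
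$$\sum_t\sum_{\omega\in\Omega_t}\|y_t(\omega)\|+\lambda^{-1}\sum_{t\notin F}\sum_{\omega\in\Omega_t}|d_t(\omega)|_t .$$
Labellings are used only in the analysis.

**Lemma 7** *For every such $F$ there is a labelling of cost at most $\Lambda$.*

**Proof:** Begin with all branches frozen. By (4), the cost is at most $SmK\le L^{93}$. We unfreeze the branches outside $F$ in decreasing order. We claim that, as long as the cost $Q$ is at most $\Lambda$, one step raises it to at most $e^{8S\beta}Q+L^{198}$. Since $e^{8S^2\beta}\le2$, the cost then never exceeds $2(L^{93}+SL^{198})\le\Lambda$.

Suppose that $t$ is the next branch. Its children are frozen and its proper ancestors are not. Hold fixed the labels of all branches other than $t$ and its ancestors. The terms of the cost that belong to those branches do not involve $t$ or its ancestors. Call their sum $Q_0$.

For $t$ and each of its ancestors, define a norm by (9), taking each $Z_s$ to be the current list of labels of the other child. That child has sites disjoint from $V_t$, so its labels are among those held fixed. Their total norm is at most $Q\le\Lambda$. We thus obtain a norm $\psi_t\in\Psi_t$.

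By uniqueness of paths, each index of an ancestor contains exactly one component $\omega\in\Omega_t$. Group the ancestor terms of the cost by this component, and add $\|y_t(\omega)\|$ to the group of $\omega$. Different groups share no free labels. Recursion (9) is the dynamic program for a single group. So the least value of a group, given $y_t(\omega)=y$, is $\psi_t(y)$. In particular,
$$Q\ge Q_0+\sum_{\sigma\in P_t}\psi_t(Y_t\sigma).$$

Now unfreeze $t$. Its index set becomes $P_b\times P_{b'}\times U_t$, which indexes $G_t$. Label each candidate $\rho$ by $Y_t\rho$, and label the ancestors optimally. The new defect terms of $t$ are bounded by (12). By (11), the new cost is at most
$$Q_0+\sum_{\rho\in G_t}\psi_t(Y_t\rho)+L^{198}\le e^{8S\beta}Q+L^{198}.\qquad\square$$

### 5.4 THE ERROR BOUND

Take a labelling from Lemma 7, and a time $\tau$ such that none of the branches $1,\dots,\tau$ is frozen. The labels of these branches are indexed by configurations.

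Let $\mathcal B$ be a set of these branches whose site sets are disjoint and untouched from their creation to time $\tau$. Define $\Phi_{\mathcal B}p_\tau(x)$ by starting from $\langle p_\tau,\delta_x\rangle$ and replacing the factor $\delta_{x_{V_s}}$ with $R_sy_s(x_{V_s})$ for each $s\in\mathcal B$. The map $\Phi_{\mathcal B}$ is linear and acts only on the sites of $\mathcal B$. Put $q_\tau=\Phi_{\mathcal A_\tau}p_\tau$.

**Lemma 8** *For such $\tau$, we have $\|q_\tau-p_\tau\|\le2\tau\lambda\Lambda^3$.*

**Proof:** We have $q_0=p_0$. For step $t\le\tau$, take $s$ as in (1) and let $\mathcal B=\operatorname{ch}(t)\cup\operatorname{ch}(s)$. The function $q_t-\Phi_{\mathcal B}p_t$ is obtained by inserting the defect $d_t(x_{V_t})$ in the place of branch $t$. Summing (8) over all configurations gives
$$\|q_t-\Phi_{\mathcal B}p_t\|\le\Big(\sum_\omega|d_t(\omega)|_t\Big)\Lambda^2\le\lambda\Lambda^3 .$$
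The same argument, for branch $s$ at time $t-1$, gives $\|q_{t-1}-\Phi_{\mathcal B}p_{t-1}\|\le\lambda\Lambda^3$. If there is no branch $s$, take $\mathcal B=\operatorname{ch}(t)$, and this second difference is zero.

The maps $\Phi_{\mathcal B}$ and $\mathbf M_t$ act on disjoint sites, so
$$\Phi_{\mathcal B}p_t-p_t=\mathbf M_t(\Phi_{\mathcal B}p_{t-1}-p_{t-1}).$$
A stochastic matrix does not increase the $\ell_1$ norm. Hence $\|q_t-p_t\|\le\|q_{t-1}-p_{t-1}\|+2\lambda\Lambda^3$. □

**Proof of Theorem 1:** The running times were established in Section 4, and Lemma 4 proves (b). By Lemma 6, it suffices to prove the conclusions of (a) for a representative round in which all tests pass. Note that $16S\lambda\Lambda^3\le\eta$.

*The rank.* Take $F=\emptyset$. Every edge is crossed at some step $t>S_0$. Across that edge $q_t$ has rank at most $K$, because it depends on $x_{V_t}$ only through the vector $y_t(x_{V_t})$, and does so linearly. Lemma 8 gives $\operatorname{rk}_\eta\le K$.

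*The messages.* Now take $F=F^*$ and fix any query $g$. The set of combinations of vectors $u_i$ with coefficients in $[-1,1]$ is convex and has support function $\sum_i|\langle z,u_i\rangle|$. So (10) is an inclusion between two such sets. It implies that (6) has a solution with
$$\max|\theta_t|\le(1-\beta)^{-1}\max|\theta_b|\max|\theta_{b'}| .$$

Consider the branches that are active at some time $\tau\ge S_0$, together with their descendants. Their sites all have their final state sets. For those outside $F^*$, extend the messages by
$$\theta_t(\omega,\omega',x)=\theta_b(\omega)\theta_{b'}(\omega')g_{v_{t-1}}(x),$$
and put $z_t=\sum_{\omega\in\Omega_t}\theta_t(\omega)y_t(\omega)$. For $t\in F^*$ this formula agrees with Section 4.2.

By induction, $|\theta_t|$ and the product of the children's messages are at most $(1-\beta)^{-|V_t|}\le2$. Therefore
$$\|z_t\|\le2\Lambda,\qquad\big|R_tz_t-R_bz_b\otimes R_{b'}z_{b'}\otimes g_{v_{t-1}}\big|_t\le2\lambda\Lambda .\tag{13}$$
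For the second inequality, the vector in question is a combination of defects with coefficients at most $2$ in absolute value. For $t\notin F^*$ the cost bounds these defects. For $t\in F^*$ we use (6) and (12).

*The estimate.* For $\tau\ge S_0$ define
$$I_\tau=\Big\langle p,\ g_{v_\tau}\otimes\bigotimes_{s\in\mathcal A_\tau}R_sz_s\Big\rangle .$$
Then $I_S$ is the estimate (7). Also $I_{S_0}=\langle q_{S_0},g\rangle$, which by Lemma 8 is within $2S_0\lambda\Lambda^3$ of $\langle p,g\rangle$.

For $t>S_0$, take $\mathcal B$ as in the proof of Lemma 8. By (8) and (13), both $I_t$ and $I_{t-1}$ are within $2\lambda\Lambda(2\Lambda)^2=8\lambda\Lambda^3$ of
$$\Big\langle p,\ g_{v_{t-1}}\otimes g_{v_t}\otimes\bigotimes_{s\in\mathcal B}R_sz_s\Big\rangle .$$
Summing over the steps gives $|I_S-\langle p,g\rangle|\le16S\lambda\Lambda^3\le\eta$. □

## 6 EXAMPLES

**Example 1** *How does the rank compare with the treewidth?*

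Take a tree decomposition of the moral graph of width $w$, and suppose each node has at most $D$ values. Attach each node as a new leaf to a bag containing it, and duplicate bags to make the degree at most three. Across any edge, $p$ is a sum of rank-one terms, one for each configuration of the separator.

**Answer:** For this layout $\operatorname{rk}_0\le D^{w+1}$. So Corollary 1(i) contains the junction tree bound, up to a polynomial and the use of randomness.

**Example 2** *Noisy-OR nodes occupy positions $1,\dots,n$ on a path. The arcs have any acyclic orientation and the leak probabilities are arbitrary. An arc between positions $i$ and $i'$ is open with probability at most $2^{-|i-i'|}$. The treewidth can be $n-1$. What does error $\eta$ cost?*

Fix an edge of the path. Number the nodes on each side by their distance $d(i)=1,2,\dots$ from it. Let $Z$ be the set of nodes that receive an open arc from a true parent on the other side. For each set $z$, the function $\Pr(X=x,Z=z)$ is a product of factors that each depend on one side only. It therefore has rank at most one.

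Put $w(Z)=\sum_{i\in Z}d(i)$. The events that some crossing arc into $i$ is open are independent, with probabilities at most $2^{1-d(i)}$. Hence
$$\mathbb E\,2^{w(Z)/2}\le\prod_{d\ge1}(1+2^{1-d/2})^2=O(1),$$
and $\Pr(w(Z)>k)=O(2^{-k/2})$. With $u=1/\sqrt k$, the number of sets $z$ with $w(z)\le k$ is at most
$$e^{uk}\prod_{d\ge1}(1+e^{-ud})^2\le e^{3\sqrt k}.$$
So $\operatorname{rk}_\epsilon\le\exp(O(\sqrt{\log(1/\epsilon)}))$ for $\epsilon\le1/2$. Since $\exp(O(\sqrt{\log L}))=O(\sqrt L)$, the hypothesis of Theorem 1(b) holds with $r=\lceil N\exp(C\sqrt{\log(1/\eta)})\rceil$ for a large constant $C$.

**Answer:** Time $\mathrm{poly}(N)\exp(O(\sqrt{\log(1/\eta)}))$ suffices. The usual bounds for sampling, and for deleting weak arcs and running a junction tree, are powers of $1/\eta$. The algorithm obtains this saving without being told about $Z$.

**Example 3** *Can the error $\epsilon^{1-\gamma}$ in Corollary 1 be improved to $\epsilon^{1+\gamma}$?*

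Given a Boolean circuit with $k$ inputs, make a node for each input and each gate. Add a switch node that is true with probability $\epsilon=2^{-\lceil(k+2)/\gamma\rceil}$. If the switch is false, all nodes are false. If it is true, the inputs are uniform and the gates compute their values. Then $\operatorname{rk}_\epsilon\le1$ for every layout.

The output is true with probability $\epsilon2^{-k}$ times the number of satisfying inputs. An estimate with error $\epsilon^{1+\gamma}\le\epsilon2^{-k-2}$ determines that number.

**Answer:** This accuracy is #P-hard, already for $r=1$.

**Example 4** *Does the theorem hold for undirected networks?*

Take a 3-CNF formula with at most one satisfying assignment, and add a variable $s$. Use zero-one factors saying that $s$ implies each clause, and that $\neg s$ implies that each variable is false. The resulting distribution has at most two support points, so its rank is at most two across every cut. The probability of $s$ is $1/2$ if the formula is satisfiable and $0$ otherwise. Distinguishing these cases in randomized polynomial time implies NP = RP [Valiant and Vazirani, 1986].

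**Answer:** Not unless NP = RP, even for exact rank two and error $1/5$.

## DISCUSSION

Theorem 1 gives a rigorous form to the proposal of Kozlov and Singh that ranks can replace state counts as the measure of the cost of inference. Directedness enters through Lemma 1. In topological order, each partial product of conditional probabilities is a marginal of $p$, so it inherits the rank bound.

Access to the joint distribution alone would not be enough. The distribution $(1-3\eta)\delta_0+3\eta\delta_z$ on $\{0,1\}^n$ has rank at most two. Yet learning even one bit of a random $z$ takes on the order of $\min(1/\eta,2^n)$ samples or evaluations.

Several ingredients come from earlier work. Moving a center through a tree is standard in tensor network simulation [Shi et al., 2006]. Growing a table of rows and columns until it is consistent goes back to automata learning [Angluin, 1987; Beimel et al., 2000] and is also the principle of cross interpolation. Liu and Moitra [2024] and Golowich et al. [2025] control the growth of coefficients in low-rank sequence models by solving convex programs. The determinant potential is familiar from online row sampling [Cohen et al., 2016]. Bhattacharyya et al. [2026] reduce configuration sets along a tree to estimate distances between models that are already given in low-rank form. To our knowledge, the certification argument of Lemmas 5–8 is new. It turns local tests on particles into a global $\ell_1$ bound, without the mixing assumption used by Boyen and Koller [1998] to control accumulated error.

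The result has limits. The exponents are very large, so this is a complexity theorem and not yet a practical method. The layout must be supplied, although part (a) makes it safe to try layouts proposed by a heuristic. The error is additive, so it says nothing about posteriors for evidence much rarer than $\eta$. Finally, the rank condition concerns all the nodes, including the unobserved ones. We do not know whether the same precision is attainable when nodes are summed out along the way and only the remaining distributions have approximately low rank.
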